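# From Weighted to Cardinality Matching with Vertex Prices Alone

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathrm{MCM}(m,n)$ be the time needed to find a maximum cardinality matching in a graph with at most $m$ edges and $n$ vertices. It is known that, for integer edge weights at most $N$, a maximum weight matching can be found in $O(N\cdot\mathrm{MCM}(m,n))$ time on a word RAM. The same holds within the class of bipartite graphs and within any minor-closed class.

We give a short proof of this theorem. The algorithm keeps one integer price per vertex and one matching. It has no odd-set variables, stores no blossoms between iterations, and needs no parity argument. The only matching theory we assume is Edmonds' search for unweighted graphs.

*Keywords:* Graph algorithms, maximum matching, factor-critical graphs

## 1. Introduction

The maximum weight matching problem asks for a heaviest set of disjoint edges in a graph $G=(V,E,w)$ with $n$ vertices, $m$ edges, and integer weights at most $N$. Write $\mathrm{MWM}(m,n,N)$ for its complexity and $\mathrm{MCM}(m,n)$ for that of the unweighted problem. The subscript "bi" restricts the input to bipartite graphs. Our subject is the pair of bounds

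$$\mathrm{MWM}(m,n,N)=O(N\cdot \mathrm{MCM}(m,n)),\qquad \mathrm{MWM}_{\rm bi}(m,n,N)=O(N\cdot \mathrm{MCM}_{\rm bi}(m,n)).$$

Kao, Lam, Sung, and Ting [1] proved the second by repeatedly finding a minimum vertex cover of the heaviest edges and lowering the weights around it. Huang and Kavitha [2] proved the first, and their journal version [3] also produces an integral optimal dual solution.

The simplest earlier proof we know is Pettie's [4], which builds on algorithms of Gabow [5, 6] and also covers minor-closed classes. It maintains half-integral vertex duals, odd-set duals, and a forest of nested blossoms that are formed and dissolved as the algorithm runs. That these steps preserve complementary slackness is shown by a case analysis and a parity argument, for which [4] refers to Duan, Pettie, and Su [7].

**New Results.** We prove the same bounds by extending the rule of Kao et al. directly to general graphs. Give each vertex a price, initially zero, and call the weight of an edge minus the prices of its ends its *height*. For $t=N,\dots,1$:

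> Contract the edges higher than $t$ and delete those lower than $t$. Find a barrier in the resulting graph, and raise the prices on it by one.

A barrier, defined in Section 2.1, plays the role of a minimum vertex cover. The method is still primal-dual, but blossoms now appear and disappear by themselves as heights change. One identity, equation (2) below, replaces the case analysis. One count at each height proves optimality.

Several ingredients are borrowed. Cygan, Gabow, and Sankowski [8] showed that the blossoms of an optimal dual can be read off as components of threshold graphs, given suitable vertex values, and they recover a matching from these blossoms with a cardinality algorithm. They compute the values algebraically and justify them through the structure of optimal duals. Components of level sets play a similar role in Sebő's work on $T$-joins [9]. The existence of barriers is a form of the Gallai–Edmonds theorem [10, Theorem 2.2.3]. As we recall it, Huang and Kavitha keep their duals integral by a device much like Lemma 2.1, and we claim no novelty for that lemma. Our Augmentation step is taken from [4]. The contribution here is to use threshold graphs as the invariant of the algorithm, which is what shortens the proof.

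## 2. Preliminaries

We discard edges of nonpositive weight and then isolated vertices, so $n=O(m)$. As usual, $\mathrm{MCM}(m,n)=\Omega(m)$ bounds the time on graphs with *at most* $m$ edges and $n$ vertices. We say *vertex* for an element of $V$ and *node* for a vertex of an auxiliary graph.

### 2.1. Matchings and Barriers

A node is *free* if the current matching does not cover it. A matching is *near-perfect* on a subgraph if its edges in that subgraph cover all but one of the subgraph's nodes. A graph is *factor-critical* if deleting any one node leaves a graph with a perfect matching. A single node is factor-critical.

We use the following standard form of Edmonds' unweighted search [11]. Let $M$ be a maximum matching of a graph $H$ and let $r$ be a free node. Growing an alternating tree from $r$ as far as possible, shrinking odd cycles along the way, yields disjoint sets $I$ and $O\ni r$ of inner and outer nodes such that:

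- every neighbor of $O$ lies in $I\cup O$, and $M$ matches every node of $I$ to a node of $O$;
- every component of $H[O]$ is factor-critical, and $M$ is near-perfect on it.

On a word RAM, the time is linear in $|O|$ plus the number of edges incident to $O$. This uses the set-union structure of Gabow and Tarjan [12], whose tables can be shared among searches; see also [13, §5].

**Lemma 2.1.** *Given a graph $H$ and a maximum matching $M$, one can find in linear time a set $S$ of nodes, called a* barrier, *such that*

1. *$M$ matches every node of $S$ to a node outside $S$;*
2. *every component of $H-S$ is factor-critical, and $M$ is near-perfect on it.*

*Proof.* Start with $S=\emptyset$ and repeat the following until no node remains, always restricting $M$ to the remaining graph.

If some node is free, search from it, add $I$ to $S$, and delete $I\cup O$. No edge of $M$ leaves $I\cup O$, so $M$ stays maximum. If no node is free, add any node to $S$ and delete it. Its mate is now the only free node, so $M$ stays maximum and the next search puts the mate in $O$.

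Thus every node of $S$ is matched into one of the sets $O$. When a set $O$ is deleted, all its remaining outside neighbors enter $S$, so the components of $H-S$ are those of the graphs $H[O]$. Each edge is scanned $O(1)$ times. ∎

### 2.2. Prices and Heights

Given *prices* $y:V\to\mathbb Z_{\ge0}$, the *height* of an edge is
$$h(uv)=w(uv)-y(u)-y(v)\le N.$$
For each integer $j$, define two graphs.

- $G_j$ has vertex set $V$ and contains the edges of height at least $j$.
- $H_j$ is $G_j$ with each component of $G_{j+1}$ contracted to a node and loops deleted.

So the nodes of $H_j$ are the components of $G_{j+1}$, its components correspond to those of $G_j$, and all its edges have height exactly $j$. We identify a node or component with the set of vertices it contains. Edges keep their identity under contraction, and $V(P)\subseteq V$ denotes the set of ends of an edge set $P$.

The algorithm maintains the following property while $t$ falls from $N$ to $0$.

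**Property 2.2 (at level $t$).**

1. *Criticality.* For every $j>t$, every component of $H_j$ is factor-critical.
2. *Free nodes.* $M$ is a matching of $H_t$, and every node it leaves free contains a vertex of price zero.

We use criticality through a single operation. Let $j>t$, and let $R\subseteq V$ have at most one vertex in each component of $G_j$. Take the components of $H_j$ that meet $R$, and delete from each the node that meets $R$. What remains has a perfect matching, which one cardinality matching computation finds. Call it $\mathrm{complete}(j,R)$. Every node of those components then contains either one vertex of $R$ or one end of $\mathrm{complete}(j,R)$, but not both.

**Lemma 2.3.** *If Property 2.2 holds at level $0$, then $N$ calls to* complete *extend $M$ to a maximum weight matching of $G$.*

*Proof.* Let $F$ consist of one vertex of price zero from each free node of $H_0$. Then $R_1=F\cup V(M)$ has exactly one vertex in each component of $G_1$. For $j=1,\dots,N$ put
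$$M_j=\mathrm{complete}(j,R_j),\qquad R_{j+1}=R_j\cup V(M_j).$$
By induction, $R_j$ has exactly one vertex in each component of $G_j$, and $V(M_j)$ is disjoint from $R_j$. Since $G_{N+1}$ has no edges, $R_{N+1}=V$.

Hence $M^*=M\cup M_1\cup\dots\cup M_N$ is a matching of $G$ that covers $V\setminus F$. For $1\le j\le N$, its edges in $G_j$ are $M_j\cup\dots\cup M_N$, and these cover $V\setminus R_j$. They miss just one vertex of each component, so they form a maximum cardinality matching of $G_j$.

Now every matching $L$ of $G$ satisfies
$$w(L)=\sum_{v\in V(L)}y(v)+\sum_{e\in L}h(e)\ \le\ \sum_{v\in V}y(v)+\sum_{j=1}^N|L\cap E(G_j)|. \tag{1}$$
The choice $L=M^*$ maximizes every term on the right. It also gives equality, because $M^*$ covers all vertices of positive price and has no edge of negative height. ∎

## 3. A Maximum Weight Matching Algorithm

**Initialization.** Set $y=0$ and $M=\emptyset$. No edge is higher than $N$, so Property 2.2 holds at level $N$.

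We perform the next three steps for $t=N,N-1,\dots,1$, and then apply Lemma 2.3.

**Augmentation.** Compute a maximum matching of $H_t$. Its symmetric difference with $M$ contains enough disjoint augmenting paths to make $M$ maximum; augment $M$ along them. No node becomes free, so Property 2.2 still holds.

**Barrier.** Find a barrier $S$ for $H_t$ and $M$ by Lemma 2.1. Let $U\subseteq V$ be the union of the nodes in $S$, and let $P$ be the set of edges of $M$ that meet $U$. The set $V(P)\cap U$ has exactly one vertex in each node of $S$. These nodes are components of $G_{t+1}$, so we may compute
$$Q=\mathrm{complete}(t+1,\ V(P)\cap U).$$

**Price Increase.** Add $1$ to the price of every vertex in $U$, and replace $M$ by $P\cup Q$.

**Lemma 3.1.** *If Property 2.2 holds at level $t$ before an iteration, it holds at level $t-1$ afterward.*

*Proof.* Unprimed symbols refer to the moment before the Price Increase, and primed symbols to the moment after it.

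The height of an edge falls by the number of its ends in $U$. Since $U$ is a union of components of $G_{t+1}$, an edge with exactly one end in $U$ has $h\le t$, and so $h'<t$. Therefore
$$G'_j=(G_j-U)\ \sqcup\ G_{j+2}[U]\qquad\text{for all } j\ge t, \tag{2}$$
where $\sqcup$ denotes disjoint union.

*Criticality.* Let $j\ge t$. By (2) for $j$ and $j+1$, the graph $H'_j$ is the disjoint union of the part of $H_j$ outside $U$ and the part of $H_{j+2}$ inside $U$. For $j=t$ the first part is $H_t-S$, whose components are factor-critical by Lemma 2.1. Every other part consists of whole components of some $H_i$ with $i>t$, and these are factor-critical by assumption.

*Free nodes.* The edges of $P$ fall from height $t$ to $t-1$, and those of $Q$ fall from $t+1$ to $t-1$. By (2) for $j=t$, the nodes of $H'_{t-1}$ are of two kinds.

- *The nodes of $H_{t+1}$ inside $U$.* By the choice of $Q$, each contains exactly one end of an edge of $P\cup Q$.
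- *The components of $H_t-S$.* Each has exactly one node that $M$ does not match within the component. If that node is matched into $S$, the component contains exactly one end of an edge of $P\cup Q$. If that node is free, the component contains no such end, and it contains a vertex of price zero, whose price has not changed.

So $P\cup Q$ is a matching of $H'_{t-1}$, and each of its free nodes contains a vertex of price zero. ∎

By Lemmas 3.1 and 2.3, the algorithm returns a maximum weight matching.

*Example.* Take a triangle $abc$ with edges of weight 3, and pendant edges $aa',bb',cc'$ of weight 2. At $t=3$ the barrier is empty. At $t=2$ the triangle is contracted and $H_2$ is a star, whose center is the barrier. Say $P=\{aa'\}$, so that $Q=\{bc\}$. Raising the prices of $a,b,c$ brings all six edges to height 1. At $t=1$ the triangle is therefore no longer contracted, and Augmentation finds the optimum $\{aa',bb',cc'\}$.

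### 3.1. Implementation and Efficiency

Any $H_j$ can be built from the prices in $O(m)$ time by computing connected components. Parallel edges are removed by bucket sorting before a cardinality algorithm is called. There are two such calls per iteration and $N$ more in Lemma 2.3, each on a minor of $G$. All other work takes $O(Nm)$ time.

If $G$ is bipartite, nothing is ever contracted. To see this, suppose that at level $t$ the greatest height is some $j>t$. Then $H_j=G_j$ has a bipartite factor-critical component with an edge. This is impossible, because deleting a node from either side would have to leave sides of equal size. So every call is on a subgraph of $G$. We have proved the main theorem.

**Theorem 3.2.** *For integer weights at most $N$, on a word RAM,*
$$\mathrm{MWM}(m,n,N)=O(N\cdot\mathrm{MCM}(m,n))\quad\text{and}\quad\mathrm{MWM}_{\rm bi}(m,n,N)=O(N\cdot\mathrm{MCM}_{\rm bi}(m,n)).$$
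*More generally, $\mathrm{MWM}_{\mathcal C}(m,n,N)=O(N\cdot\mathrm{MCM}_{\mathcal C}(m,n))$ whenever the inputs are restricted to a class $\mathcal C$ that is minor-closed, or is bipartite and closed under subgraphs.*

Substituting known cardinality algorithms recovers all the bounds stated in [4]. Here $\omega$ is the matrix multiplication exponent and $b$ is the word size.

| Graph class | Time for maximum weight matching | Cardinality algorithm |
|---|---|---|
| general or bipartite | $O\big(Nm\sqrt n\,\log(n^2/m)/\log n\big)$ | [14, 15] |
| general or bipartite | $O(Nn^\omega)$, randomized | [16, 17] |
| bipartite | $O(N(n^2+n^{5/2}/b))$ | [18] |
| planar or bounded genus | $O(Nn^{\omega/2})$, randomized | [19, 20] |
| fixed excluded minor | $O(Nn^{3\omega/(3+\omega)})$, randomized | [20] |
| bipartite planar | $O(Nn\log^3 n)$ | [21] |

A randomized cardinality algorithm causes no difficulty. Each answer can be checked in linear time by a search for an augmenting path, and a failed call can be repeated. If a call fails with probability at most $p\le1/2$, the expected total number of repetitions is at most $6Np$. By Markov's inequality it exceeds $N$ with probability at most $6p$.

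*Remark.* We made $3N$ calls, whereas [4] makes $N$. The theorem does not depend on this constant, but it can be brought down to $N$. Store a near-perfect matching of every component of every $H_j$ with $j>t$. By (2), this collection is kept up to date if iteration $t$ adds $M\setminus P$ and discards the stored edges whose height falls below $t$. Deleting a node from a component leaves at most two free nodes in it. So complete needs at most one augmenting path search per component and takes $O(m)$ time. Only Augmentation then calls the cardinality algorithm.

## 4. Conclusion

Vertex prices carry all the dual information this reduction needs. Odd-set variables can still be read off at the end. Give each set $B$ with $|B|>1$ the number of levels $j\ge1$ at which it is a component of $G_j$. Together with $y$, this is an integral optimal solution to the dual of Edmonds' linear program, by the proof of Lemma 2.3.

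We have not improved the linear dependence on $N$, a question raised in [4]. It has gained interest from a recent preprint [22] reporting a randomized $(n+m)^{1+o(1)}$-time algorithm for cardinality matching in general graphs. Can vertex prices alone also support a scaling algorithm that makes only polylogarithmically many cardinality calls?

## References

[1] M.-Y. Kao, T.-W. Lam, W.-K. Sung, H.-F. Ting, A decomposition theorem for maximum weight bipartite matchings, SIAM J. Comput. 31 (2001) 18–26.

[2] C.-C. Huang, T. Kavitha, Efficient algorithms for maximum weight matchings in general graphs with small edge weights, in: Proc. 23rd SODA, 2012, pp. 1400–1412.

[3] C.-C. Huang, T. Kavitha, New algorithms for maximum weight matching and a decomposition theorem, Math. Oper. Res. 42 (2017). doi:10.1287/moor.2016.0806.

[4] S. Pettie, A simple reduction from maximum weight matching to maximum cardinality matching, Inform. Process. Lett. 112 (2012) 893–898.

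[5] H. N. Gabow, Scaling algorithms for network problems, J. Comput. Syst. Sci. 31 (1985) 148–168.

[6] H. N. Gabow, A scaling algorithm for weighted matching on general graphs, in: Proc. 26th FOCS, 1985, pp. 90–100.

[7] R. Duan, S. Pettie, H.-H. Su, Scaling algorithms for approximate and exact maximum weight matching, 2011. arXiv:1112.0790.

[8] M. Cygan, H. N. Gabow, P. Sankowski, Algorithmic applications of Baur-Strassen's theorem: shortest cycles, diameter and matchings, 2012. arXiv:1204.1616.

[9] A. Sebő, Undirected distances and the postman-structure of graphs, J. Combin. Theory Ser. B 49 (1990) 10–39.

[10] R. Diestel, Graph Theory, 5th ed., Springer, 2017.

[11] J. Edmonds, Paths, trees, and flowers, Canad. J. Math. 17 (1965) 449–467.

[12] H. N. Gabow, R. E. Tarjan, A linear-time algorithm for a special case of disjoint set union, J. Comput. Syst. Sci. 30 (1985) 209–221.

[13] H. N. Gabow, The weighted matching approach to maximum cardinality matching, 2017. arXiv:1703.03998.

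[14] A. V. Goldberg, A. V. Karzanov, Maximum skew-symmetric flows and matchings, Math. Program. 100 (2004) 537–568.

[15] T. Feder, R. Motwani, Clique partitions, graph compression and speeding-up algorithms, J. Comput. Syst. Sci. 51 (1995) 261–272.

[16] M. Mucha, P. Sankowski, Maximum matchings via Gaussian elimination, in: Proc. 45th FOCS, 2004, pp. 248–255.

[17] N. Harvey, Algebraic algorithms for matching and matroid problems, SIAM J. Comput. 39 (2009) 679–702.

[18] J. Cheriyan, K. Mehlhorn, Algorithms for dense graphs and networks on the random access computer, Algorithmica 15 (1996) 521–549.

[19] M. Mucha, P. Sankowski, Maximum matchings in planar graphs via Gaussian elimination, Algorithmica 45 (2006) 3–20.

[20] R. Yuster, U. Zwick, Maximum matching in graphs with an excluded minor, in: Proc. 18th SODA, 2007, pp. 108–117.

[21] G. Borradaile, P. N. Klein, S. Mozes, Y. Nussbaum, C. Wulff-Nilsen, Multiple-source multiple-sink maximum flow in directed planar graphs in near-linear time, in: Proc. 52nd FOCS, 2011, pp. 170–179.

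[22] OpenAI, Almost-linear-time maximum-cardinality matching in general graphs, preprint, 2026. github.com/openai/math.
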